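# Rapid mixing without approximate counting: cryptographic and black-box lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

MCMC estimates of a partition function $Z$ are usually products of averages, and their guarantees assume that many auxiliary chains mix rapidly. We show that rapid mixing for the target distribution alone cannot replace this assumption. Fix $0<\delta<1$. Under SXDH, a standard assumption of pairing-based cryptography, no classical randomized polynomial time algorithm estimates $\ln Z$ within $N^{1-\delta}$ for all Ising models on $N$ spins whose Gibbs sampler mixes in $O(N\ln N)$ steps. Here degrees and couplings may be as large as $N^\delta$. The same holds for models of degree at most 6 with bounded couplings and fields, if mixing time $N^{1+\delta}$ is allowed. For general weights given by an oracle, with mixing time $O(N\ln N)$, we prove unconditionally that $\exp(N^c)$ evaluations are needed, for some $c=c(\delta)>0$ and infinitely many $N$.

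## 0 Introduction

A recurring task in statistical physics, combinatorics and Bayesian inference is to compute $Z=\sum_x w(x)$, where $w$ is a positive weight on a large finite space. The Markov chain Monte Carlo (MCMC) approach writes $Z$, or its reciprocal, as a known multiple of a product $\theta_1\cdots\theta_k$. Each factor is an expectation under an auxiliary distribution, obtained for instance by raising the temperature or by fixing some coordinates. Niemiro and Pokarowski [18] proved that a median of products of trajectory averages attains fixed relative precision at an explicit polynomial cost. Their main hypothesis is a spectral bound for all $k$ chains.

Hypotheses of this kind appear throughout the subject. The equivalence of sampling and approximate counting [15] needs samplers for all the subproblems of a self-reducible problem. Annealing algorithms [23, 16, 13] need samplers along a range of temperatures. The recent work [8] weakens the spectral gap to a restricted Poincaré inequality, again in every phase. The chain that one actually studies, however, is often just the one for the target $\pi=w/Z$. It is natural to ask whether its rapid mixing is enough, perhaps with a cleverly chosen sequence of phases or an entirely different estimator.

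We answer this question in the negative. For Ising models the answer rests on a standard cryptographic assumption, and for weights given by an oracle it is unconditional. In both settings it holds when the single-site Gibbs sampler has mixing and relaxation times of the smallest possible order. It excludes not only fixed precision but even approximation within a factor $\exp(N^{1-\delta})$.

To our knowledge, this is the first such separation for Ising models. The known inapproximability theorems for spin systems [21, 22] concern classes of instances for which sampling is hard too. Bhatnagar, Bogdanov and Mossel [6] proved hardness of a different task, diagnosing convergence. Closer to us are the hardness of estimating the entropy of a samplable distribution [10] and of estimating the order of a black-box group [2]. In the first problem no weight is available to the algorithm. In the second there is no spin system, and the walk is confined to a subgroup. We need an explicit, strictly positive weight with pair interactions, whose Gibbs sampler converges from every initial state.

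We start from a group whose order is hidden, although its elements are easy to recognize. We then transform it into an Ising model, keeping control of the partition function and the spectral gap at every step. The devices that we borrow are credited where they are used.

Section 1 states the assumptions and the main result. Section 2 collects comparison inequalities and Section 3 introduces the groups. The Ising models are built in Sections 4 and 5, and their samplers are accelerated in Section 6. Section 7 completes the proof.

## 1 Main result

Let $w>0$ be a weight on $\{-1,1\}^N$, $Z(w)=\sum_\sigma w(\sigma)$ and $\pi=w/Z(w)$. An *Ising model* is a weight $w=e^H$ with
$$H(\sigma)=\sum_{u<v}J_{uv}\sigma_u\sigma_v+\sum_v h_v\sigma_v .$$
The pairs with nonzero *couplings* $J_{uv}$ form its graph, and the $h_v$ are its *fields*.

One step of the *Gibbs sampler* $P$ is as follows.

> choose $v$ uniformly from $\{1,\dots,N\}$
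> let $\sigma'$ be $\sigma$ with spin $v$ reversed
> move to $\sigma'$ with probability $w(\sigma')/(w(\sigma)+w(\sigma'))$

Put
$$d(t)=\max_{\sigma,\sigma'}\|P^t(\sigma,\cdot)-P^t(\sigma',\cdot)\|_{TV},\qquad t_{\rm mix}=\min\{t:d(t)\le 1/N\}.$$
The operator $P$ is self-adjoint and nonnegative on $L^2_\pi$. Let $\lambda$ be its second eigenvalue and $\varrho=(1-\lambda)^{-1}$ its relaxation time. The test function $\sigma_1$ and the standard inequality $\lambda^t\le d(t)$ give
$$N\le\varrho\le 1+t_{\rm mix}/\ln N. \tag{1.1}$$
Thus $t_{\rm mix}=O(N\ln N)$ implies $\varrho=O(N)$, and both orders are the best possible.

We use the symmetric external Diffie–Hellman assumption; see for example [12]. All algorithms in this paper are classical.

**Assumption (SXDH).** There is a randomized algorithm which, in time polynomial in $b$, outputs a $b$-bit prime $p$, groups $G_1,G_2,G_T$ of order $p$ with generators, and a nondegenerate bilinear map $G_1\times G_2\to G_T$. Elements have unique binary codes. Recognition of codes, the group operations and the bilinear map take deterministic polynomial time. Write $[x]_i$ for $x$ times the generator of $G_i$. For $i=1,2$, no randomized polynomial time algorithm, given the description of the groups, distinguishes $([x]_i,[y]_i,[xy]_i)$ from $([x]_i,[y]_i,[z]_i)$ with non-negligible advantage, where $x,y,z$ are independent and uniform in $\mathbb F_p$.

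We ask of an estimate $\hat Z$ only that
$$\mathbb P\big(|\ln\hat Z-\ln Z|\le N^{1-\delta}\big)\ge 3/4. \tag{1.2}$$

**Main Theorem.** *There are a universal positive integer $\beta$ and a universal constant $C$ such that the following holds for every $0<\delta<1$.*

*(i) Under SXDH, no randomized polynomial time algorithm satisfies (1.2) for all Ising models with degrees at most 6, nonzero couplings in $\{-1,1,\beta\}$, fields in $\{-1,0,1\}$ and $t_{\rm mix}\le N^{1+\delta}$.*

*(ii) Under SXDH, no randomized polynomial time algorithm satisfies (1.2) for all Ising models with degrees at most $N^\delta$, integer couplings of absolute value at most $N^\delta$, fields in $\{-1,0,1\}$ and $t_{\rm mix}\le CN\ln N$.*

*(iii) Unconditionally, there is $c>0$ such that, for infinitely many $N$, no randomized algorithm making at most $\exp(N^c)$ oracle evaluations of $w$ satisfies (1.2) for all positive weights with $t_{\rm mix}\le CN\ln N$.*

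In particular, under SXDH no efficient procedure can supply all the models in (i) or (ii) with efficiently simulable multiphase schemes that satisfy the hypotheses of [18] with polynomial parameters.

There is a reason for using a cryptographic assumption. The quantity $\ln Z$ is the entropy of $\pi$ plus $\mathbb E_\pi H$, and the second term can be estimated by sampling. So our problem reduces to entropy approximation for a samplable distribution. That problem has statistical zero-knowledge proofs [10] and is not expected to be NP-hard.

We do not know whether bounded degree, bounded couplings and $t_{\rm mix}=O(N\ln N)$ can be achieved simultaneously.

## 2 Comparison of Poincaré constants

From now on $b$ is large, and "poly" denotes a quantity bounded by a fixed polynomial in $b$. We write $A\approx A'$ if both $A/A'$ and $A'/A$ are at most poly.

Let $w$ be a positive weight on the vertices of a finite graph. For an edge $e=\{x,y\}$ put $w(e)=\min(w(x),w(y))$. Define
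$$V_w(\varphi)=\min_{c\in\mathbb R}\sum_xw(x)(\varphi(x)-c)^2,\qquad \mathcal E_w(\varphi)=\sum_{e=\{x,y\}}w(e)(\varphi(x)-\varphi(y))^2 .$$
Let $R(w)$ be the least constant with $V_w\le R(w)\mathcal E_w$. In a product space, two points are adjacent if they differ in one coordinate. We use the following standard facts.

- On $\{-1,1\}^N$ the Gibbs sampler has $\varrho\le 2NR(w)$.
- If $w\approx\kappa w'$ pointwise for a constant $\kappa$, then $R(w)\le{\rm poly}\cdot R(w')$.
- For a product of weights on separate coordinates, $R$ is at most the largest constant of a factor.
- A *small* weight has $R\le{\rm poly}$. By this we mean a weight on a connected graph with polynomially many vertices and $\max w\approx\min w$.

A weight on a product space is *tame* if the number of coordinates, the sizes of their alphabets and the ratios of weights at adjacent points are all at most poly.

Suppose that paths $\gamma$ of length at most $\ell$, with ends $\gamma^-,\gamma^+$, carry loads $a_\gamma$, and that the total load on every edge $e$ is at most $Dw(e)$. By the Cauchy–Schwarz inequality,
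$$\sum_\gamma a_\gamma(\varphi(\gamma^+)-\varphi(\gamma^-))^2\le \ell D\,\mathcal E_w(\varphi). \tag{2.1}$$
For a tame weight we get $D\le{\rm poly}$ as soon as the load through every *vertex* $x$ is at most ${\rm poly}\cdot w(x)$.

The next three lemmas are versions of the comparison [9], decomposition [14] and cutwidth [5] methods.

**2.2 Lemma.** *Let $w,w'$ be weights on graphs $\Gamma,\Gamma'$. Let $\iota:\Gamma'\to\Gamma$ and $\psi:\Gamma\to\Gamma'$ be maps of vertices with $\sum_{x:\psi(x)=y}w(x)\le Dw'(y)$ for all $y$. Suppose that $\Gamma$ contains*

- *for every vertex $x$, a path from $x$ to $\iota\psi(x)$ with load $w(x)$;*
- *for every edge $e'=\{y,y'\}$ of $\Gamma'$, a path from $\iota(y)$ to $\iota(y')$ with load $w'(e')$.*

*If the lengths are at most $\ell$ and every edge $e$ has total load at most $Dw(e)$, then $R(w)\le 2\ell D(1+DR(w'))$.*

*Proof.* We have
$$V_w(\varphi)\le 2\sum_xw(x)\big(\varphi(x)-\varphi(\iota\psi(x))\big)^2+2D\,V_{w'}(\varphi\circ\iota).$$
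Bound the last variance by $R(w')\mathcal E_{w'}(\varphi\circ\iota)$ and apply (2.1) to both terms. ∎

**2.3 Lemma.** *Let $w(x,z)$ be tame and let $\bar w(x)=\sum_zw(x,z)$. If $R(\bar w)$ and $R_1=\max_xR(w(x,\cdot))$ are at most poly, then so is $R(w)$.*

*Proof.* Let $\bar\varphi(x)$ be the conditional mean of $\varphi$ given $x$, and let $v(x)=V_{w(x,\cdot)}(\varphi(x,\cdot))$. Then
$$V_w(\varphi)=\sum_xv(x)+V_{\bar w}(\bar\varphi),\qquad \sum_xv(x)\le R_1\mathcal E_w(\varphi).$$
Let $L$ bound the ratios of adjacent weights. For adjacent $x,x'$ put $a(z)=\min(w(x,z),w(x',z))$, so that $\sum_za(z)\ge\bar w(x)/L$. Passing from $\bar\varphi(x)$ to $\bar\varphi(x')$ through $\varphi(x,z)$ and $\varphi(x',z)$, we get
$$\bar w(x)(\bar\varphi(x)-\bar\varphi(x'))^2\le 3L\Big[v(x)+v(x')+\sum_za(z)(\varphi(x,z)-\varphi(x',z))^2\Big].$$
Each $x$ has polynomially many neighbours. Summation gives $\mathcal E_{\bar w}(\bar\varphi)\le{\rm poly}\cdot\mathcal E_w(\varphi)$, and the result follows. ∎

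**2.4 Lemma.** *Consider an Ising model with polynomially many spins and bounded degrees, couplings and fields. Suppose its spins can be ordered so that every initial segment is joined to its complement by $O(\ln b)$ edges. Then $R(w)\le{\rm poly}$.*

*Proof.* Join $x$ to $y$ by correcting the spins in this order, with load $w(x)w(y)/Z(w)$. At a given stage let $z$ be the current state and $z'$ the complementary hybrid of $x$ and $y$. The pair $(z,z')$ determines $(x,y)$, and $w(x)w(y)\le e^{O(\ln b)}w(z)w(z')$. Hence the load through $z$ is at most ${\rm poly}\cdot w(z)$. The left side of (2.1) equals $2V_w(\varphi)$. ∎

## 3 Groups of unknown order

An *instance* is a group $S$ isomorphic to $\mathbb F_p$ or $\mathbb F_p^2$, with two generators $v_1,v_2$. Its elements are coded by distinct strings in $\{0,1\}^a$, where $a\le{\rm poly}$ and zero has the code $0^a$. Let $g_1,\dots,g_{2b}$ list the elements $2^iv_1,2^iv_2$ for $0\le i<b$. A *query* tests whether a string codes some $v\in S$ and, if so, returns the codes of all $v\pm g_j$.

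### 3.1 Explicit instances

Fix groups as in SXDH. Let $\mathcal D_{i,j}$ be the distribution of $([A]_2,[B]_1)$, where $(A,B)$ is uniform among the pairs with
$$A\in\mathbb F_p^{2\times3},\quad B\in\mathbb F_p^{3\times2},\quad AB=0,\quad {\rm rank}\,B=i,\quad{\rm rank}\,A=j .$$
Put $S=\{[v]_1:v\in\mathbb F_p^3,\ Av=0\}$. Under $\mathcal D_{1,2}$ we have $|S|=p$, and under $\mathcal D_{2,1}$ we have $|S|=p^2$. In both cases the columns of $[B]_1$ generate $S$. The bilinear map tests the equation $Av=0$, so queries take polynomial time. Adding a fixed string modulo 2 to all codes makes the code of zero equal to $0^a$.

Hiding the rank of a matrix in this way is a known device [7, 19]. We apply it in both groups.

**3.1 Lemma.** *Under SXDH, no randomized polynomial time algorithm distinguishes $\mathcal D_{1,2}$ from $\mathcal D_{2,1}$ with non-negligible advantage.*

*Proof.* A Diffie–Hellman challenge in $G_i$ gives the coded matrix $\left(\begin{smallmatrix}1&x\\y&z\end{smallmatrix}\right)$. Its rank is 1 if $z=xy$, and is 2 with probability $1-1/p$ if $z$ is uniform. Multiplying on both sides by known random invertible matrices gives $[U]_i$, where $U$ is uniform among the matrices of that rank.

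Given $[U]_1$, choose $A$ uniformly of rank 1. Let the columns of $K$ be a basis of its kernel and compute $[B]_1=[KU]_1$. The result has distribution $\mathcal D_{1,1}$ or $\mathcal D_{2,1}$, according to the rank of $U$. These two distributions are therefore indistinguishable. The transposed argument in $G_2$ shows the same for $\mathcal D_{1,1}$ and $\mathcal D_{1,2}$. ∎

### 3.2 Oracle instances

Fix a $b$-bit prime $p$ and let $a=4b$. Take either $S=\mathbb F_p^2$ with its standard basis, or $S=\mathbb F_p$ with $v_1=1$ and a uniformly random $v_2=\alpha$. Choose the coding uniformly among the injections with $0\mapsto0^a$. Queries are answered by an oracle. The following is the usual generic group argument [2, 20].

**3.2 Lemma.** *An algorithm making $Q\le2^{b/3}$ queries distinguishes the two cases with advantage $o(1)$.*

*Proof.* Simulate the oracle by a table of strings indexed by vectors $(i,j)\in\mathbb F_p^2$, which stand for $iv_1+jv_2$. Initially the table contains only the code of zero. A string in the table is answered with the entries of the neighbouring vectors, and missing entries are filled with independent uniform strings. Every other string is rejected. At most $L=(4b+1)Q+1$ strings occur.

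Reveal the true coding gradually. In either case it can be coupled to agree with the simulation until one of the following happens.

- A new entry repeats an earlier string. This has probability at most $L^22^{-a}$.
- A queried string outside the table is a code. This has probability at most $Qp^2/(2^a-L)$.
- We have $|S|=p$, and two indices in the table have the same value of $i+j\alpha$. The simulated run is independent of $\alpha$, so this has probability at most $L^2/p$.

All three bounds tend to zero. ∎

## 4 From groups to pair interactions

We say that a weight $w$, constructed from an instance, *represents* $S$ if
$$R(w)\le{\rm poly}\qquad\text{and}\qquad Z(w)\approx\kappa|S|,$$
where $\kappa>0$ does not depend on the instance. It may depend on $b$, on the description of $G_1,G_2,G_T$ and on the parameters of the construction. We will never need to compute it. All constants of proportionality below are likewise independent of the instance.

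### 4.1 A weight on the cube

We first embed the Cayley graph of $S$ in a cube, by computing and then erasing as in reversible computation [3]. Let $m$ be the least power of two with $m\ge2a+1$. We use two registers of length $a$ and a flag, and keep the remaining bits zero. For $v\in S$ and $v'=v+g_j$ consider the path
$$(v,0,0)\to(v,v',0)\to(v,v',1)\to(v',v',1)\to(v',v',0)\to(v',0,0),$$
where each arrow corrects bits from left to right. Let $\tilde S\subseteq\{0,1\}^m$ be the union of these paths. It contains zero.

For a string $x$, let $\psi(x)$ be its first register if the flag is 0 and its second register otherwise. Along the displayed path, $\psi(x)\in\{v,v'\}$. So $x$ can lie only on the at most $4b$ paths which start or end at $(\psi(x),0,0)$. One query therefore decides whether $x\in\tilde S$.

Writing $|x|$ for the number of ones, define
$$f(x)=1-\frac{|x|}{4m}\mathbf 1\{x\notin\tilde S\}\in[3/4,1],\qquad k=8m^2,\qquad w_0=f^k .$$

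**4.1 Lemma.** *The weight $w_0$ represents $S$.*

*Proof.* Every $u\in S$ is the sum of a sublist of $g_1,\dots,g_{2b}$. By translation invariance and the Cauchy–Schwarz inequality,
$$\sum_v(\varphi(v+u)-\varphi(v))^2\le2b\sum_j\sum_v(\varphi(v+g_j)-\varphi(v))^2 .$$
Averaging over $u$ shows that the unit weight on the Cayley graph has $R\le{\rm poly}$.

Now apply Lemma 2.2 to the unit weight on $\tilde S$, with $\iota(v)=(v,0,0)$ and the above $\psi$. Use the displayed paths and their subpaths. They have length at most $3a+2$, and each point lies on at most $4b$ displayed paths. Hence the unit weight on $\tilde S$ has $R\le{\rm poly}$, and $|\tilde S|\approx|S|$.

For $x\notin\tilde S$, obtain its parent $x^-$ by erasing its first one. Then $f(x^-)\ge f(x)+1/(4m)$, so $w_0(x)\le e^{-2m}w_0(x^-)$. Following parents leads to $\tilde S$ in at most $m$ steps. The strings whose route passes through a given $y$ have total weight at most
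$$(1+2^me^{-2m})w_0(y)\le2w_0(y),$$
while the edge $\{y,y^-\}$ has weight $w_0(y)$. Lemma 2.2 with $\Gamma'=\tilde S$ gives $R(w_0)\le{\rm poly}$. The same estimate gives $|\tilde S|\le Z(w_0)\le2|\tilde S|$. ∎

### 4.2 A product of bounded factors

The weight $w_0$ is not tame. We spread its $k$ factors over $k$ coupled copies of the cube, as in the Suzuki–Trotter representation. For an array $y=(y_1,\dots,y_k)$ with columns $y_j\in\{0,1\}^m$ put
$$w_1(y)=\prod_{j=1}^kf(y_j)\prod_{j=1}^{k-1}\eta^{|y_j\oplus y_{j+1}|}.$$

**4.2 Lemma.** *If $km\le1/\eta\le{\rm poly}$, then $w_1$ is tame and represents $S$.*

*Proof.* Tameness is clear. Call a pair of neighbouring entries in a row a *slot*, and say that the slot contains a *wall* if the entries differ. An array is determined by any one of its columns together with its walls.

We apply Lemma 2.2 with $w'=w_0$ and $\iota(x)=(x,\dots,x)$. Let $\psi(y)=y_{j_*}$, where $j_*$ is the first index maximizing $f(y_j)$. Summing over $j_*$ and over sets of walls gives
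$$w_0(x)\le\sum_{\psi(y)=x}w_1(y)\le k(1+\eta)^{km}w_0(x)\le ek\,w_0(x).$$
In particular $Z(w_1)\approx Z(w_0)$.

For adjacent $x,x'$, join $\iota(x)$ to $\iota(x')$ by changing the columns from left to right. Every array on the way has weight at least $\eta\min(w_0(x),w_0(x'))$ and lies on at most $m$ such paths.

It remains to join $y$ to $\iota\psi(y)$. A *round* overwrites column $j$ with column $j-1$, bit by bit, for $j=k,k-1,\dots,j_*+1$ in this order. It shifts the right part of the array, discards the last column and duplicates column $j_*$. Perform $k-j_*$ rounds, and then treat the left part symmetrically. This takes at most $k^2m$ operations, in an order which depends only on $j_*$.

A complete round does not decrease $\prod_jf(y_j)$, by the choice of $j_*$. During a round, the multiset of columns differs from that at the start of the round in at most one member. So the product always stays above half of its original value.

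Each operation either erases the content of a specified slot at the end of a row, or moves the content of a specified slot into an empty one. Consequently, given $j_*$ and the number of operations performed, the current array $z$ and the set $E$ of erased walls determine $y$. Moreover, $w_1(y)\le2\eta^{|E|}w_1(z)$. The load through $z$ is therefore at most
$$2k(k^2m+1)(1+\eta)^{km}\,w_1(z),$$
and Lemma 2.2 applies. ∎

### 4.3 Circuits

For explicit instances we now replace $f$ by local constraints. There is a Boolean circuit with output $x_i\mathbf 1\{x\notin\tilde S\}$, whose inputs are $x$, the bits of $([A]_2,[B]_1)$ and $\log_2m$ bits specifying $i$. It can be constructed in polynomial time, independently of the instance, with fan-in and fan-out at most two.

Number the nodes other than the bits of $x$ as $1,\dots,q$ in topological order, with the output gate last. Give node $g$ a value $z_g\in\{0,1\}$ and a *switch* $c_g\in\{0,1\}$. Add one more bit $o$. Impose these constraints:

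- $c_g=c_{g-1}$ for $g\ge2$;
- at a gate, $z_g$ equals $c_g$ times the gate's function of its predecessors;
- at an input belonging to the instance, $z_g$ equals the prescribed bit;
- $o\,z_q=0$.

The bits of $i$ are unconstrained as inputs. Let $u_x(c,z,o)$ be $\eta$ raised to the number of violated constraints. The switches allow the sampler to erase a whole computation while violating only a few constraints at a time.

**4.3 Lemma.** *If $q\le1/\eta\le{\rm poly}$, then $R(u_x)\le{\rm poly}$ and $Z(u_x)=\kappa_0(f(x)+O(q\eta))$, where $\kappa_0$ depends neither on $x$ nor on the instance.*

*Proof.* First omit $o$ and its constraint. The weight is then proportional to the law of the following process, which runs through $g=1,\dots,q$. The switch $c_1$ and the bits of $i$ are fair. Every other variable takes the value required by its constraint, except that it is reversed independently with probability $\eta/(1+\eta)$. The normalizing constant does not depend on $x$ or on the instance.

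With probability $1-O(q\eta)$ no reversal occurs. The switches are then all 0 or all 1, with equal probabilities. Hence
$$\mathbb P(z_q=1)=\frac{|x|}{2m}\mathbf 1\{x\notin\tilde S\}+O(q\eta).$$
Summation over $o$ contributes the factor $2-(1-\eta)z_q$. This proves the formula for $Z(u_x)$.

The constraint on $o$ changes weights by a factor of at most $1/\eta$, so it suffices to bound $R$ for the law of the process. Let $\omega$ be the state in which the instance bits are correct and all the other variables are zero. Join every state to $\omega$ by resetting the nodes in the order $q,q-1,\dots,1$.

Once the nodes above $g$ have been reset, the load arriving at the current state is the probability of its first $g$ nodes. Given these nodes, the process agrees with $\omega$ at all later nodes with probability at least $\eta(1+\eta)^{-2q}/(2m)$. Indeed, this requires at most one reversal and prescribed values of at most $1+\log_2m$ fair bits. So the load is at most poly times the probability of the current state. Tameness covers the states halfway through a reset. Lemma 2.2, with $\Gamma'$ a single point, completes the proof. ∎

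### 4.4 Networks

A *network* consists of $n$ spins $\tau_v$, a list of signed pairs of distinct spins (*links*), a list of signed single spins (*pins*) and a positive function $F(\tau)$. Repetitions in the lists are allowed. Each spin occurs in at most $\Delta$ items, and reversing one spin changes $F$ by a factor of at most 2. The weight of the network is
$$w_{J,J'}(\tau)=F(\tau)\exp\Big(J\sum_{\rm links}\pm\tau_u\tau_v+J'\sum_{\rm pins}\pm\tau_v\Big). \tag{4.4}$$

**4.5 Proposition.** *There is a universal $\Delta\ge2$ with the following property. For either kind of instance there are a network with $b\le n\le{\rm poly}$ and an even integer $s$, $\ln n\le s=O(\ln b)$, such that (4.4) represents $S$, uniformly in*
$$s/2\le J\le s,\qquad 3s/4\le J'\le s .$$
*For explicit instances, $F\equiv1$, the network is built in polynomial time, and only the signs of the pins depend on the instance. For oracle instances, only $F$ depends on the instance, and it can be evaluated with $k$ queries.*

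*Proof.* The lists constructed below do not depend on $J$ or $J'$. We can therefore let $s$ be the least even integer above $\ln n$, and put $\eta=e^{-4J}$. Then $n^2\le1/\eta\le{\rm poly}$. We identify a bit $x$ with the spin $2x-1$.

For oracle instances take $F=\prod_jf(y_j)$ and two positive links in every slot. Then (4.4) is proportional to $w_1$, and Lemma 4.2 applies.

For explicit instances we add auxiliary variables three times. Each time the new weight is tame, and given the old variables it is a product of weights with $R\le{\rm poly}$. By Lemma 2.3, we need only check that its marginal is proportional to the previous weight up to a bounded factor.

First, replace each $f(y_j)$ in $w_1$ by a separate copy of $u_{y_j}$. By Lemma 4.3 the error factor is $(1+O(q\eta))^k$, which is bounded above and below because $kq\le n$. The weight is now $\eta$ raised to the number of violated constraints, walls included. Every constraint involves at most four bits, and every bit occurs in a bounded number of constraints.

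Second, apply Rosenberg's quadratization. The indicator of a violation is a multilinear integer polynomial in at most four bits $x_1,\dots,x_4$. In its monomials of degree at least three, replace $x_1x_2$ by a new bit $h$ and $x_3x_4$ by a new bit $h'$. Add a large universal integer multiple of
$$x_1x_2-2x_1h-2x_2h+3h,$$
and likewise for $h'$. This expression vanishes if $h=x_1x_2$ and is at least 1 otherwise. Summing over $h,h'$ thus restores the old factor up to $1+O(\eta)$, and there are $O(n)$ constraints.

In terms of spins, four times a quadratic integer polynomial in bits has integer coefficients. So the weight is proportional to the exponential of $J$ times a sum of terms $\pm\tau_u\tau_v$ and $\pm\tau_v$, with boundedly many terms for each spin. We do not collect like terms. The instance then affects only the signs of some linear terms.

Third, replace each linear term $\pm J\tau_v$ by $J\tau_v\tau_{v'}\pm2J'\tau_{v'}$, where $v'$ is a new spin. This is one link and two pins. Summation over $\tau_{v'}$ gives
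$$e^{2J'}e^{\pm J\tau_v}\big(1+O(e^{2J-4J'})\big),$$
and $e^{2J-4J'}\le e^{-s}\le1/n$. ∎

## 5 Bounded couplings

The couplings in (4.4) grow like $\ln b$. We now replace each spin by a ferromagnet with two phases. Gadgets with two phases are familiar from [21]. Ours must have polynomially small errors and must also change phase in polynomial time, so we make them long and thin.

There is a universal $h>0$ such that, for large even $s$, one can construct in polynomial time a cubic graph $G$ on $s$ vertices in which every set of $j\le s/2$ vertices has at least $hj$ outgoing edges [1]. Let $\ell=4^{\Delta s}$. A *ring* consists of $\Delta\ell$ copies of $G$, called *layers*, arranged in a cycle. Corresponding vertices of consecutive layers are joined. Layers $\ell,2\ell,\dots,\Delta\ell$ are the *ports*. A ring has polynomially many vertices.

Let $\mu$ be the Ising distribution on a ring with all couplings equal to $\beta$ and no fields. Let $\mu_0$ be the joint law of its ports. Denote by $\mathcal A$ the set of vectors in $\{-1,1\}^s$ with at most $s/8$ negative entries.

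**5.1 Lemma.** *For a sufficiently large universal integer $\beta$ and all large even $s$, there is a distribution $\nu$ on $\mathcal A$, with nonzero values at least $e^{-6\Delta s}$, which has the following property. Call a port configuration $\xi$ good if $\xi=(\tau\zeta_1,\dots,\tau\zeta_\Delta)$ with $\tau=\pm1$ and all $\zeta_i\in{\rm supp}\,\nu$. Then*
$$\mu_0(\xi)=\tfrac12\prod_i\nu(\zeta_i)\,\big(1+O(e^{-s})\big)\ \text{ for good }\xi,\qquad \mu_0(\text{not good})\le e^{-4\Delta s}.$$

*Proof.* We use the Edwards–Sokal coupling and the comparison of the random-cluster measure with percolation [11, Chapters 1 and 3]. Together they couple a sample from $\mu$ with a random set of *closed* edges. Edges are closed independently with probability $\gamma=2e^{-2\beta}$, and the ends of every other edge have equal spins.

Put $K=7\Delta^2$. Let $\Omega_+$ be the event that all layers are in $\mathcal A$, and let $\Omega_-=-\Omega_+$. Outside $\Omega_+\cup\Omega_-$, either some layer has more than $s/8$ spins of each sign, or two consecutive layers differ in at least $3s/4$ places. Therefore
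$$1-2\mu(\Omega_+)\le\Delta\ell\big(2^{3s/2}\gamma^{hs/8}+2^s\gamma^{3s/4}\big)\le e^{-Ks},$$
if $\beta$ is a large enough constant. We also require $\gamma\le1/3$.

By rotational symmetry, all ports have the same law $\nu_0$ given $\Omega_+$. To show that they are almost independent, we use a swapping argument in the spirit of [4]. Take $\Delta$ independent samples from $\mu(\cdot\mid\Omega_+)$. Call a layer a *seam* if it is identically $+1$ in all the samples.

Before conditioning, each layer is free of closed edges in all samples with probability at least $(1-\gamma)^{3\Delta s/2}\ge2^{-\Delta s}$, independently of the other layers. Such a layer is a seam whenever all samples lie in $\Omega_+$. So the probability that some gap between consecutive ports contains no seam is at most
$$3^\Delta\Delta(1-2^{-\Delta s})^{\ell-1}\le e^{-Ks}.$$

If every gap contains a seam, cut the cycle at the first seam of each gap. For $i=2,\dots,\Delta$, exchange the arc containing port $i$ between sample 1 and sample $i$. This preserves the product of the weights, the conditioning and the set of seams. It is thus a measure-preserving involution. Afterwards the ports of sample 1 come from different samples. Hence the law of the ports given $\Omega_+$ is within $e^{-Ks}$ of $\nu_0^{\otimes\Delta}$ in total variation. It follows that $\mu_0$ is within $2e^{-Ks}$ of the equal mixture of $\nu_0^{\otimes\Delta}$ and its reflection.

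Let $\nu$ be $\nu_0$ conditioned on the points of mass at least $e^{-6\Delta s}$. The discarded mass is at most $e^{-5\Delta s}$. Thus
$$\mu_0(\text{not good})\le\Delta e^{-5\Delta s}+2e^{-Ks}\le e^{-4\Delta s}.$$
A good point has mass at least $\frac12e^{-6\Delta^2s}$ under the mixture. So the additive error $2e^{-Ks}$ is a relative error $O(e^{-s})$. ∎

Given a network, replace each spin $v$ by a ring. Assign a separate port to each occurrence of $v$ in a link or a pin. For a link, join corresponding vertices of its two ports with coupling $\pm1$, according to its sign. For a pin, put the field $\pm1$ on its port. This defines a Hamiltonian $H$ with degrees at most 6, couplings in $\{-1,1,\beta\}$ and fields in $\{-1,0,1\}$.

Put $w_*=Fe^H$. Here $F$ is evaluated at the majority signs of the first ports of the rings, with ties counted as $+1$.

**5.2 Proposition.** *For the networks of Proposition 4.5, the weight $w_*$ represents $S$.*

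*Proof.* Let $\xi_v$ be the port configuration of ring $v$. The marginal of $w_*$ on the ports is proportional to
$$\bar w(\xi)=\Psi(\xi)\prod_v\mu_0(\xi_v),$$
where $\Psi$ collects $F$ and the factors of links and pins. Given the ports, the remaining spins split into independent tubes of width $s$. Lemma 2.4 applies to these when they are ordered layer by layer. By Lemma 2.3 it suffices to show that $\bar w$ represents $S$. Note that reversing one spin changes $\bar w$ by a bounded factor.

For $\tau\in\{-1,1\}^n$ and $\zeta_{v,i}\in{\rm supp}\,\nu$, put $\iota(\tau,\zeta)=(\tau_v\zeta_{v,i})_{v,i}$. This is a bijection onto the configurations in which all rings are good. Define
$$w'(\tau,\zeta)=2^{-n}\Psi(\iota(\tau,\zeta))\prod_{v,i}\nu(\zeta_{v,i}).$$
Since $ne^{-s}\le1$, Lemma 5.1 gives $\bar w\circ\iota\approx w'$.

Given $\tau$, the weight $w'$ is a product of small weights, one for each link, pin and unused port. Its marginal on $\tau$ is exactly proportional to (4.4), with
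$$J=\frac12\ln\frac{\mathbb E\,e^{\langle\zeta,\zeta'\rangle}}{\mathbb E\,e^{-\langle\zeta,\zeta'\rangle}},\qquad J'=\frac12\ln\frac{\mathbb E\,e^{\langle\zeta,\mathbf 1\rangle}}{\mathbb E\,e^{-\langle\zeta,\mathbf 1\rangle}},$$
where $\zeta,\zeta'$ are independent with law $\nu$. On $\mathcal A$ these scalar products lie in $[s/2,s]$ and $[3s/4,s]$ respectively, and hence so do $J$ and $J'$. By Proposition 4.5 and Lemma 2.3, $w'$ represents $S$.

We compare $\bar w$ with $w'$ by Lemma 2.2. An edge of the space of $(\tau,\zeta)$ changes only one ring, so it can be traced by at most $\Delta s$ spin reversals. Weights along this path differ by factors $e^{O(s)}$, and each configuration lies on at most $n4^{\Delta s}$ such paths.

To define $\psi$, let $\xi^*$ be a good value of largest probability. Then $\mu_0(\xi^*)\ge2^{-\Delta s-1}$. For $v=1,\dots,n$ in turn, replace $\xi_v$ by $\xi^*$, spin by spin, if it is not good. Finally apply $\iota^{-1}$.

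Changing one ring changes $\Psi$ by a factor of at most $2e^{2\Delta s}$. With the other rings fixed, all the values of $\xi_v$ which are not good therefore have total weight at most
$$e^{-4\Delta s}\cdot2e^{2\Delta s}\cdot2^{\Delta s+1}\le e^{-s}$$
times the weight of the value $\xi^*$. By induction on $v$, the load arriving at any $\xi$ after stage $v$ is at most $(1+e^{-s})^v\bar w(\xi)\le e\,\bar w(\xi)$. A configuration visited during a stage differs in only one ring from the configuration at the end of that stage, which costs a further factor $e^{O(s)}$.

These bounds verify the hypotheses of Lemma 2.2. Taking $v=n$ also gives $Z(\bar w)\approx Z(w')$. ∎

## 6 Acceleration of the Gibbs sampler

Independent copies will amplify the uncertainty about $Z$.

**6.1 Lemma.** *Suppose the Gibbs sampler of a weight satisfies $d(M)\le1/2$. Then the Gibbs sampler of the product of $r$ copies satisfies $d(t)\le2r\exp(-t/(2rM))$ for all $t$.*

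*Proof.* Condition on the numbers of updates which fall in the individual copies. Each is distributed as a binomial variable $K$ with parameters $t$ and $1/r$. Since $d$ is submultiplicative [17, Chapter 4], the distance for the product is at most
$$2r\,\mathbb E\,2^{-K/M}=2r\big(1-(1-2^{-1/M})/r\big)^t.$$
Now use $1-2^{-1/M}\ge1/(2M)$. ∎

Next we write each spin as a sum of $M$ new spins, which an antiferromagnetic interaction keeps nearly balanced. About half of the new spins can then reverse the sum, so the old dynamics runs about $M/2$ times faster per sweep.

Let $w=Fe^H$ be a weight on $n$ spins. Assume that $H$ has degrees at most 6, couplings bounded by $\beta$ and fields bounded by 1, and that one reversal changes $F$ by a factor of at most 2. For odd $M$ put $N=nM$ and $\Lambda=2\beta M+\lceil\ln N\rceil$. For $x\in\{-1,1\}^{n\times M}$ define
$$y_i=\sum_{j=1}^Mx_{ij},\qquad W(x)=F({\rm sign}\,y)\exp\Big(H(y)-\Lambda\sum_iy_i^2\Big). \tag{6.2}$$
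If $F\equiv1$, then $W$ is proportional to an Ising weight with degrees at most $7M$ and couplings bounded by $2\Lambda$.

**6.3 Lemma.** *Suppose the Gibbs sampler of $w$ satisfies $d(t)\le2ne^{-t/(2N)}$ for all $t$. If $N$ is large, then the Gibbs sampler of $W$ has $t_{\rm mix}\le CN\ln N$, where $C$ is universal. Moreover,*
$$\kappa_1Z(w)\le Z(W)\le2\kappa_1Z(w),\qquad\kappa_1=\binom{M}{(M+1)/2}^ne^{-\Lambda n}.$$

*Proof.* Call a reversal *outward* if it increases some $|y_i|$, and *inward* if it decreases one. An outward reversal increases $y_i^2$ by at least 8 and preserves the signs of all $y_i$. It thus multiplies $W$ by at most
$$\exp(12\beta M+2-8\Lambda)\le N^{-4}.$$

The *core*, where all $|y_i|=1$, has total weight $\kappa_1Z(w)$. Every other state has an inward reversal, and every state has $N$ neighbours. So $Z(W)\le\kappa_1Z(w)\sum_{j\ge0}N^{-3j}$, which proves the second claim.

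Modify the sampler so that it always rejects outward reversals and always accepts inward ones. This changes each step by at most $N^{-4}$ in total variation. We couple two runs of the modified chain in three stages.

*Reaching the core.* Let $\Phi=\sum_i(|y_i|-1)/2\le N$. At least $\Phi$ spins admit an inward reversal, and each such reversal lowers $\Phi$ by one. Thus $\mathbb E\Phi$ contracts by the factor $1-1/N$ per step. After $\lceil3N\ln N\rceil$ steps, each run is in the core except with probability $N^{-2}$, and it stays there.

*Matching the sums.* In the core, $y$ is a Markov chain. With probability $(M+1)/(2M)\ge1/2$ it makes a step of the Gibbs sampler of $w$, and otherwise it stays put. By hypothesis, the distance between its laws from two initial states after $t$ steps is at most
$$2n\big(\tfrac12+\tfrac12e^{-1/(2N)}\big)^t\le2ne^{-t/(8N)}.$$
So we can couple the runs to have equal $y$ after $\lceil32N\ln N\rceil$ further steps, except with probability $N^{-2}$.

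*Matching the spins.* Suppose $x,x'$ lie in the core and have the same sums. In each block $i$, the sites where $(x,x')=(1,-1)$ are as numerous as those where $(x,x')=(-1,1)$. Pair sites of the first kind with sites of the second, and pair each site of agreement with itself. When a site is chosen in $x$, choose its partner in $x'$, and accept or reject both reversals together. The acceptance probabilities coincide, and the sums remain equal.

Let $D$ be the number of disagreements. It never increases. Exactly $D/2$ sites of disagreement carry, in $x$, the majority sign of their block. A reversal at such a site is accepted with probability at least $a_0=(1+2e^{12\beta+2})^{-1}$, and it lowers $D$ by two. Hence $\mathbb ED$ contracts by the factor $1-a_0/N$ per step. After $\lceil3a_0^{-1}N\ln N\rceil$ steps the runs agree, except with probability $N^{-2}$.

Including the effect of the modification, the total probability of failure is at most $4N^{-2}+O(N^{-3}\ln N)\le1/N$. ∎

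## 7 Proof of the Main Theorem

Let $w_*$ be the weight of Proposition 5.2 and let $n_*\le{\rm poly}$ be its number of spins. Its Gibbs sampler has $\varrho\le2n_*R(w_*)\le{\rm poly}$. Adjacent weights have bounded ratios, so the smallest stationary probability $\pi_{\min}$ is at least $e^{-O(n_*)}$. The chi-square bound
$$d(t)\le\pi_{\min}^{-1/2}e^{-t/\varrho}$$
(see [18]) now gives $d(M)\le1/2$ for an odd $M\le{\rm poly}$ that does not depend on the instance.

Let $r$ be a fixed integer power of $b$ with $r^{\delta/2}\ge n_*M$. Let $w$ be the product of $r$ copies of $w_*$.

For part (i) we use $w$, so that $N=rn_*$. Its degrees, couplings and fields are as required. By Lemma 6.1, for large $b$,
$$t_{\rm mix}\le\lceil2rM\ln(2N^2)\rceil\le N^{1+\delta}.$$

For parts (ii) and (iii) we use the weight $W$ obtained from $w$ by (6.2), so that $N=rn_*M$. Lemma 6.1 supplies the hypothesis of Lemma 6.3. Hence $t_{\rm mix}\le CN\ln N$. For explicit instances we drop a constant factor to obtain an Ising model. Its couplings are integers and its fields are in $\{-1,0,1\}$. Both $7M$ and $2\Lambda$ are at most $N^\delta$ for large $b$.

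In every case $N\le{\rm poly}$ and $r\ge N^{1-\delta/2}$. By Proposition 5.2 and Lemma 6.3, the partition function of the chosen model satisfies
$$\ln Z=\ln\kappa+r\ln|S|+O(r\ln b), \tag{7.1}$$
where $\kappa$ does not depend on the instance. The two possible values of $r\ln|S|$ differ by $r\ln p\ge r(b-1)\ln2$. For large $b$, this dominates both the error term in (7.1) and the tolerance $N^{1-\delta}$ in (1.2).

Suppose an algorithm contradicts (i) or (ii). Taking the median of a constant number of runs raises its confidence level to $0.99$. Given a challenge from $\mathcal D_{1,2}$ or $\mathcal D_{2,1}$, generate a reference instance from $\mathcal D_{1,2}$ over the same groups. Build both Ising models, which takes polynomial time, and estimate their partition functions. Answer $\mathcal D_{2,1}$ if
$$\ln\hat Z_{\rm challenge}-\ln\hat Z_{\rm reference}>\tfrac12r\ln p,$$
and $\mathcal D_{1,2}$ otherwise. The constant $\kappa$ cancels, and by (7.1) the answer is correct with probability at least $0.98$ for all large $b$. This contradicts Lemma 3.1 and proves (i) and (ii).

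For (iii) use the oracle instances. Here $N$ and $\kappa$ are fixed numbers for each $b$. Comparing $\ln\hat Z$ with $\ln\kappa+\frac32r\ln p$ turns an algorithm satisfying (1.2) into a test which identifies $|S|$ with probability at least $3/4$. One evaluation of $W$ needs at most $rk\le{\rm poly}$ queries. Since $N\le{\rm poly}$, we can choose $c>0$ with $N^c\le\sqrt b$ for all large $b$. Then $\exp(N^c)$ evaluations need fewer than $2^{b/3}$ queries, which contradicts Lemma 3.2. ∎
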